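# When Is Fast Fading Better? Exact Stability Comparisons for Remote State Estimation over Semi-Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when one distribution of the channel holding period is better than another for stabilizing a remote estimator over semi-Markov fading channels. Holding periods are bounded and have the same law in every state, and packet drop probabilities are positive. With current channel state information, a law with mean $\mu$ and generating function $G$ is at least as good as a second law on every finite-state channel if and only if both $\mu$ and $G^{1/\mu}$ are no larger than those of the second law. We also find the exact worst-case effect of replacing one law by another. For a given reversible transition matrix, faster fading in the hazard rate sense never hurts, whatever the drop probabilities, if and only if the matrix has no negative eigenvalue. For information delayed by one slot, we obtain a different exact criterion. It shows that two laws with different means are never ordered over all channels.

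**Index Terms:** Remote estimation, mean-square stability, semi-Markov processes, stochastic orders, spectral radius.

## I. Introduction

Wireless sensing in a factory takes place among moving machines, and the time for which a link keeps its quality changes with the production process. A remote estimator that is stable in one environment may have to run in a faster or slower one. A designer therefore needs to know which changes of the holding period are safe.

Semi-Markov channel models were used for state estimation in [3]. Liu et al. obtained necessary and sufficient stability conditions for multiple systems over Markov channels [2] and semi-Markov channels [1]. In the numerical example of [1], holding periods last one or two slots, and the stability region grows with the probability of the short period. This led to the suggestion that fast fading may be preferable. The example does not tell us for which channels, or for which meaning of "fast", the suggestion is true.

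The closest general results come from population biology. Karlin [4, Thm. 5.2] proved that $\rho(((1-p)\mathbf I+p\mathbf M)\mathbf D)$ is nonincreasing in $p$ for irreducible stochastic $\mathbf M$ and positive diagonal $\mathbf D$. This settles the case of geometric holding periods. Karlin [4, Thm. 5.1] and Altenberg [5] showed that positive eigenvalues suffice for related comparisons between commuting reversible chains. In queueing, semi-Markov sources have spectral formulas for their effective bandwidth [8], and on-off sources have been compared by variability [9]. Recently, [10] showed that a transmission budget can reverse the finite-horizon risk ranking of two Markov channels. We know of no necessary and sufficient condition for ranking holding laws.

In this work, we derive such conditions for the model of [1], with positive drop probabilities and a common holding law. The contributions are as follows.

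- For current channel state information, we give an exact scalar test for whether stability bounds under finitely many holding laws imply a bound under another law on every channel. It yields the exact order on holding laws and the exact worst-case loss from a change of law. We do the same for positive semidefinite channels, which include quantized Rayleigh fading. Sufficiency rests on known convexity theorems [6], [7]. The new point is that these theorems account for every valid implication.
- Under the same information, we characterize the transition matrices for which faster fading, in the hazard rate sense, never hurts. Among reversible matrices, they are exactly the positive semidefinite ones. In contrast, stochastically shorter periods can hurt on every channel whose best drop probability varies with the state.
- For delayed information, we reduce the comparison over all channels to an inequality about a single holding period. No change of the mean holding period is then safe on every channel.

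## II. System Model

### A. Remote Estimation

As in [1], $N$ sensors run steady-state Kalman filters for independent linear processes with state matrices $\mathbf A_1,\dots,\mathbf A_N$. A gateway schedules their estimates over fewer than $N$ frequencies. The system is *stabilizable* if some deterministic stationary schedule keeps the long-term average mean-square error of the remote estimator bounded. We write $\rho(\cdot)$ for the spectral radius and $\rho_{\max}=\max_n\rho(\mathbf A_n)$.

### B. Semi-Markov Fading Channel

A *channel* consists of an irreducible stochastic matrix $\mathbf M=[M_{ij}]$ on finitely many quality states, and a drop probability $d_{i,m}\in(0,1]$ for each state $i$ and frequency $m$. Statements about all channels allow any finite numbers of states and frequencies. Let $\pi$ be the stationary distribution of $\mathbf M$, let $d_i=\min_m d_{i,m}$, and let $\mathbf d=(d_i)$.

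The channel keeps its state for a random holding period and then moves according to $\mathbf M$. As in [1], [3], it may move to the same state. Holding periods are independent of each other and of the moves. They have a common *law* $\psi$, a finitely supported distribution on $\{1,2,\dots\}$. Its mean is $\mu_\psi$, and the smallest and largest points of its support are $a_\psi$ and $b_\psi$. Define

$$G_\psi(z)=\sum_\delta\psi(\delta)z^\delta,\qquad \bar\psi(\delta)=\sum_{\delta'\ge\delta}\psi(\delta'),\qquad q_\psi(\delta)=\frac{\psi(\delta)}{\bar\psi(\delta)}\quad(\delta\le b_\psi).$$

The point mass at $L$ is denoted by $\chi_L$.

**Definition 1.** The law $\psi$ is *faster* than $\varphi$ if $b_\psi\le b_\varphi$ and $q_\psi(\delta)\ge q_\varphi(\delta)$ for all $\delta\le b_\psi$.

This is the hazard rate order: at every age, a period is at least as likely to end under $\psi$ as under $\varphi$. The three laws in the example of [1] are ordered in this way.

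**Definition 2.** A channel, or its matrix $\mathbf M$, is *reversible* if $[\pi_iM_{ij}]$ is symmetric. It is *positive semidefinite* (PSD) if, in addition, $\mathbf M$ has no negative eigenvalue.

Block fading, in which all rows of $\mathbf M$ are equal, is PSD. So is quantized Rayleigh fading, in which $\mathbf M$ links the quantized magnitudes of two jointly circular Gaussian gains of equal variance. Indeed, a phase rotation makes their correlation coefficient a number $c\ge0$. The gains can then be written as $\sqrt c\,\xi_0+\sqrt{1-c}\,\xi_k$, $k=1,2$, with i.i.d. Gaussians $\xi_0,\xi_1,\xi_2$. Hence $\pi_iM_{ij}=\mathsf E[p_ip_j]$, where $p_i$ is the probability of level $i$ given $\xi_0$. Independent frequencies give Kronecker products, which preserve the PSD property.

### C. Stability Index

The pair (quality state, age of the period) is a Markov chain with an irreducible transition matrix $\tilde{\mathbf M}$. From $(i,\delta)$ it moves to $(i,\delta+1)$ with probability $1-q_\psi(\delta)$, and to $(j,1)$ with probability $q_\psi(\delta)M_{ij}$.

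**Assumption 1.** The gateway knows the current pair $(i,\delta)$ when it schedules.

Let $\mathbf V$ be diagonal with entry $d_i$ at $(i,\delta)$, and define the *stability index*

$$\lambda(\psi)=\rho(\mathbf V\tilde{\mathbf M}).$$

By [1, Thm. 1], under Assumption 1 and for aperiodic $\tilde{\mathbf M}$, the system is stabilizable if and only if $\rho_{\max}^2\lambda(\psi)<1$. Thus a smaller index is better. We state our results for the index, which is also defined for periodic chains. Strict inequalities between indices survive a small perturbation of $\mathbf M$ and the laws that makes the chains aperiodic.

Operations and inequalities on vectors are entrywise. For $\mathbf g\ge0$, let

$$r(\mathbf g)=\rho(\operatorname{diag}(\mathbf g)\mathbf M).$$

The function $r$ is continuous and positively homogeneous, and $r(\mathbf 1)=1$. By Perron–Frobenius theory, it is strictly increasing in each entry on $\mathbf g>0$. The next two lemmas are known. The first is a discrete version of the formula in [8].

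**Lemma 1.** For $\ell>0$, the numbers $\lambda(\psi)-\ell$ and $r(G_\psi(\mathbf d/\ell))-1$ have the same sign.

*Proof.* Let $W>0$ be a right Perron vector of $\mathbf V\tilde{\mathbf M}$, with eigenvalue $\lambda$. Put $w_i=W(i,1)$ and $U_i(\delta)=\bar\psi(\delta)W(i,\delta)$, with $U_i(b_\psi+1)=0$. The eigenvalue equation reads

$$U_i(\delta)=(d_i/\lambda)\big(U_i(\delta+1)+\psi(\delta)[\mathbf{Mw}]_i\big).$$

Iterating gives $w_i=G_\psi(d_i/\lambda)[\mathbf{Mw}]_i$, so $r(G_\psi(\mathbf d/\lambda))=1$. Finally, $r(G_\psi(\mathbf d/\ell))$ is strictly decreasing in $\ell$. ∎

**Lemma 2.** Let $\mathbf g_0,\dots,\mathbf g_K>0$, and let $\theta$ be a probability vector.

(a) (Kingman [6].) $r(\prod_k\mathbf g_k^{\theta_k})\le\prod_k r(\mathbf g_k)^{\theta_k}$.

(b) (See [7, Thm. 1.1], which credits Cairns.) If $\mathbf M$ is PSD, then $r(\sum_k\theta_k\mathbf g_k)\le\sum_k\theta_k r(\mathbf g_k)$.

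## III. Stability Comparisons

Suppose that an otherwise unknown channel meets stability bounds under the laws $\varphi_1,\dots,\varphi_K$. We ask what follows under a new law $\psi$. For positive $\ell,\ell_1,\dots,\ell_K$, consider the implication

$$\lambda(\varphi_k)\le\ell_k\ \text{ for }k=1,\dots,K\quad\Longrightarrow\quad\lambda(\psi)\le\ell. \tag{1}$$

Put $f(x)=G_\psi(x/\ell)$, $f_0(x)=1$, and $f_k(x)=G_{\varphi_k}(x/\ell_k)$ for $k\ge1$.

**Theorem 1.**

(a) Implication (1) holds on all channels if and only if there is a probability vector $(\theta_0,\dots,\theta_K)$ with

$$f(x)\le\prod_{k=0}^K f_k(x)^{\theta_k}\quad\text{for all }x\in(0,1]. \tag{2}$$

(b) It holds on all PSD channels if and only if there is a probability vector with

$$f(x)\le\sum_{k=0}^K\theta_kf_k(x)\quad\text{for all }x\in(0,1]. \tag{3}$$

**Remark 1.** Theorem 1 plays the role of a lossless S-procedure. A statement about matrices of every size is decided by $K$ free multipliers and one scalar inequality.

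*Proof of Necessity.* We assume that no suitable $\theta$ exists and construct a single-frequency channel that violates (1). There are three steps.

*1) Separation.* Let $h_k=\log f-\log f_k$ in case (a), and $h_k=f-f_k$ in case (b). Let $\mathcal C\subset\mathbb R^{K+1}$ be the convex hull of the points $(h_0(x),\dots,h_K(x))$, $x\in(0,1]$.

Suppose that $\mathcal C$ misses the open positive orthant. Then there is $\theta\ne0$ with $\theta^\top\mathbf c\le\theta^\top\mathbf y$ for all $\mathbf c\in\mathcal C$ and $\mathbf y>0$. This forces $\theta\ge0$ and $\theta^\top\mathbf c\le0$ on $\mathcal C$. After normalization, $\theta$ satisfies (2) or (3), a contradiction.

Hence some finite convex combination of these points is strictly positive, and its weights can be taken rational. Allowing repetitions, we obtain $x_1,\dots,x_n\in(0,1]$ with $\sum_ih_k(x_i)>0$ for every $k$.

Let $\gamma$ and $\gamma_k$ be the means of $f$ and $f_k$ over $x_1,\dots,x_n$, geometric in case (a) and arithmetic in case (b). Then $\gamma>\gamma_k$ for all $k$, including $\gamma_0=1$. We can therefore choose $\eta\in(0,1)$ with

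$$\eta\gamma_k<1<\eta\gamma,\qquad k=1,\dots,K. \tag{4}$$

*2) Channel construction.* Take states $1,\dots,n$ with drop probabilities $x_1,\dots,x_n$, and a state $\star$ with drop probability $\epsilon$.

In case (a), state $i$ moves to $i+1$ modulo $n$ with probability $\eta$, and to $\star$ otherwise. State $\star$ moves to a uniformly chosen state.

In case (b), every row of $\mathbf M$ is $(\eta/n,\dots,\eta/n,1-\eta)$. This channel is PSD.

*3) Analysis of the indices.* For $\mathbf g\ge0$ with $g_\star=0$, we have

$$r(\mathbf g)=\eta\Big(\prod_{i=1}^ng_i\Big)^{1/n}\ \text{in case (a)},\qquad r(\mathbf g)=\frac\eta n\sum_{i=1}^ng_i\ \text{in case (b)}.$$

Every generating function satisfies $G(z)\le z$ for $z\le1$. So $f(\epsilon)$ and $f_k(\epsilon)$, $k\ge1$, tend to zero with $\epsilon$. By continuity, $r(f(\mathbf d))\to\eta\gamma$ and $r(f_k(\mathbf d))\to\eta\gamma_k$. For small $\epsilon$, (4) and Lemma 1 give $\lambda(\varphi_k)<\ell_k$ for all $k\ge1$, and $\lambda(\psi)>\ell$. ∎

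*Proof of Sufficiency.* By Lemma 1, the hypotheses of (1) give $r(f_k(\mathbf d))\le1$ for $k\ge1$. Also $r(f_0(\mathbf d))=1$. Monotonicity of $r$ and Lemma 2 turn (2) or (3) into $r(f(\mathbf d))\le1$. Hence $\lambda(\psi)\le\ell$. ∎

**Remark 2.** The same proofs cover state-dependent laws. Suppose that each state has a type, taken from a given set, that fixes its drop probability and its $K+1$ laws. If the set contains arbitrarily small drop probabilities, Theorem 1 holds with (2) or (3) required for every type.

**Corollary 1 (Exact orders).**

(a) $\lambda(\psi)\le\lambda(\varphi)$ on all channels if and only if

$$\mu_\psi\le\mu_\varphi\quad\text{and}\quad G_\psi(z)^{1/\mu_\psi}\le G_\varphi(z)^{1/\mu_\varphi}\ \text{ for all }z>0. \tag{5}$$

(b) $\lambda(\psi)\le\lambda(\varphi)$ on all PSD channels if and only if

$$\frac{G_\psi(z)-1}{\mu_\psi}\le\frac{G_\varphi(z)-1}{\mu_\varphi}\ \text{ for all }z>0. \tag{6}$$

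**Corollary 2 (Exact worst-case loss).** Over all channels,

$$\sup\frac{\lambda(\psi)}{\lambda(\varphi)}=\inf_{0\le\theta\le1}\ \sup_{z>0}\ \frac{z}{G_\psi^{-1}\big(G_\varphi(z)^\theta\big)}. \tag{7}$$

This value is finite if and only if $b_\psi\le b_\varphi$ and $b_\psi/a_\psi\le b_\varphi/a_\varphi$.

*Proof of both corollaries.* Fix $R>0$. The bound $\lambda(\psi)\le R\lambda(\varphi)$ is equivalent to (1) with $K=1$, $\ell_1=t$ and $\ell=Rt$, for every $t>0$. By Theorem 1, it holds on all channels if and only if, for every $t$, some $\theta\in[0,1]$ satisfies

$$G_\psi(z/R)\le G_\varphi(z)^\theta \tag{8}$$

on $0<z\le1/t$. The admissible sets of $\theta$ are compact and nested. So this is equivalent to a single $\theta$ satisfying (8) for all $z>0$. For PSD channels, the same argument applies with right-hand side $1-\theta+\theta G_\varphi(z)$.

For $R=1$, the two sides agree at $z=1$. Their derivatives must agree there too, so $\theta=\mu_\psi/\mu_\varphi$. This gives (5) and (6). In (6), the requirement $\theta\le1$ follows by letting $z\to0$.

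Solving (8) for $R$ gives (7). Next, $G_\psi(z)$ lies within constant factors of $\max(z^{a_\psi},z^{b_\psi})$, and likewise for $\varphi$. Also, $G_\psi(z/R)\le G_\psi(z)/R$ for $R\ge1$. For a given $\theta$, (8) therefore holds for some $R$ if and only if $\theta a_\varphi\le a_\psi$ and $b_\psi\le\theta b_\varphi$. Such a $\theta\in[0,1]$ exists exactly under the stated conditions. ∎

**Remark 3.** Condition (5) requires a smaller mean and less spread relative to the mean. A gain in one cannot make up for a loss in the other. By Corollary 2, periods that randomly last one or two slots can be worse than fixed periods of 100 slots by an arbitrarily large factor.

We next fix the transition matrix. Write $\langle\mathbf u,\mathbf v\rangle=\sum_i\pi_iu_iv_i$.

**Theorem 2.** For an irreducible stochastic matrix $\mathbf M$, the following are equivalent.

(i) $\lambda(\psi)\le\lambda(\varphi)$ for all drop probabilities and all laws with $\psi$ faster than $\varphi$.

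(ii) $r(\mathbf g+\mathbf 1)\le r(\mathbf g)+1$ for all $\mathbf g>0$.

They imply

$$\langle\mathbf u,\mathbf{Mu}\rangle\ge\langle\mathbf{Mu},\mathbf{Mu}\rangle\quad\text{for all real }\mathbf u, \tag{9}$$

and hence $M_{ii}\ge\pi_i$ for every $i$. If $\mathbf M$ is reversible, they hold if and only if $\mathbf M$ is PSD.

*Proof of Necessity.* Assume (i).

*1) Construction of the laws.* Take $\mathbf g>0$ with $r(\mathbf g)=1$, and $p\in(0,1)$. Let $\varphi=\chi_L$ and $\psi=(1-p)\chi_1+p\chi_L$, so that $\psi$ is faster than $\varphi$. Set $\mathbf d=c\,\mathbf g^{1/L}$, with $c>0$ small enough that $\mathbf d\le\mathbf 1$.

Lemma 1 gives $\lambda(\varphi)=c$. Thus $\lambda(\psi)\le c$, that is, $r((1-p)\mathbf g^{1/L}+p\mathbf g)\le1$. Letting $L\to\infty$ yields

$$r((1-p)\mathbf 1+p\mathbf g)\le1. \tag{10}$$

Every positive vector has the form $p\mathbf g/(1-p)$ for such $p$ and $\mathbf g$. Dividing (10) by $1-p$ therefore gives (ii).

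*2) Second-order analysis.* The Perron root of $\mathbf M$ is simple, with left and right eigenvectors $\pi$ and $\mathbf 1$. So there is a quadratic form $Q$ with

$$r(\mathbf 1+\mathbf x)=1+\pi^\top\mathbf x+Q(\mathbf x)+O(\|\mathbf x\|^3).$$

Fix $\mathbf u$, and put $\mathbf v=\mathbf u-\mathbf{Mu}$ and $B=\langle\mathbf v,\mathbf{Mu}\rangle$. For small $t$, define

$$\mathbf g(t)=\frac{\mathbf 1+t\mathbf u}{\mathbf 1+t\mathbf{Mu}}=\mathbf 1+t\mathbf v-t^2\,\mathbf v\,(\mathbf{Mu})+O(t^3).$$

The positive vector $\mathbf 1+t\mathbf u$ is fixed by $\operatorname{diag}(\mathbf g(t))\mathbf M$, so $r(\mathbf g(t))=1$. Since $\pi^\top\mathbf v=0$,

$$r((1-p)\mathbf 1+p\mathbf g(t))=1+t^2\big(p^2Q(\mathbf v)-pB\big)+O(t^3).$$

Taking $p=1$ gives $Q(\mathbf v)=B$. Taking $p=1/2$ and using (10) gives $B\ge0$, which is (9).

*3) Consequences.* Let $\mathbf u$ be the $i$th unit vector. Then (9) and the Cauchy–Schwarz inequality give $\pi_iM_{ii}\ge(\pi^\top\mathbf{Mu})^2=\pi_i^2$. If $\mathbf M$ is reversible, each eigenvalue $\sigma$ is real and has a real eigenvector. Then (9) gives $\sigma\ge\sigma^2$, so $\mathbf M$ is PSD. ∎

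*Proof of Sufficiency.* If $\mathbf M$ is PSD, then (ii) follows from Lemma 2(b) and homogeneity. It remains to show that (ii) implies (i).

Let $\psi$ be faster than $\varphi$. Since $\bar\psi(\delta+1)=(1-q_\psi(\delta))\bar\psi(\delta)$, the ratio $\bar\psi/\bar\varphi$ is nonincreasing on $\{1,\dots,b_\varphi\}$. It starts at $1$, so $\theta=\mu_\psi/\mu_\varphi\le1$. The numbers

$$c_\delta=\bar\varphi(\delta)/\mu_\varphi-\bar\psi(\delta)/\mu_\psi$$

sum to zero. By the monotonicity of the ratio, there is $\delta_0$ with $c_\delta\le0$ for $\delta<\delta_0$ and $c_\delta\ge0$ for $\delta\ge\delta_0$. Using $G_\psi(z)-1=(z-1)\sum_\delta\bar\psi(\delta)z^{\delta-1}$, we obtain

$$\frac{G_\varphi(z)-1}{\mu_\varphi}-\frac{G_\psi(z)-1}{\mu_\psi}=\sum_\delta c_\delta(z-1)\big(z^{\delta-1}-z^{\delta_0-1}\big)\ge0.$$

Thus $G_\psi\le1-\theta+\theta G_\varphi$. With $\ell=\lambda(\varphi)$, condition (ii) and homogeneity give

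$$r(G_\psi(\mathbf d/\ell))\le1-\theta+\theta\,r(G_\varphi(\mathbf d/\ell))=1.$$

Hence $\lambda(\psi)\le\ell$. ∎

**Remark 4.** Property (i) holds for quantized Rayleigh fading. It fails whenever $\operatorname{Tr}\mathbf M<1$, and in particular whenever every period ends with a change of state. The matrix printed in [1, Sec. IV] has trace $0.6$. Its last row sums to $1.1$, and it fails (i) whichever entry is lowered to correct this. There is no conflict with the figure in [1], which concerns particular laws and drop probabilities.

Without reversibility, (9) is not sufficient. Let $\mathbf M=(\mathbf I+\mathbf C)/2$, with $\mathbf C$ a cyclic permutation of three states. Then (9) holds with equality. However, $\mathbf g=(3/2,3/2,1/5)$ has $r(\mathbf g)=1$ and $r(\mathbf g+\mathbf 1)>2$.

Definition 1 cannot be weakened to the usual stochastic order on any channel with nonconstant $\mathbf d$.

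**Proposition 1.** Fix a channel with nonconstant $\mathbf d$, and let

$$\psi_L=(1-\tfrac1L)\chi_1+\tfrac1L\chi_L,\qquad\varphi_L=(1-\tfrac1L)\chi_2+\tfrac1L\chi_L.$$

Then $\lambda(\psi_L)>\lambda(\varphi_L)$ for all large $L$, although $\psi_L$ is stochastically shorter.

*Proof.* Let $\mathbf z=\mathbf d/\max_id_i$, and let $\mathbf e$ be the indicator vector of $\{i:z_i=1\}$. We have $r(\mathbf z)<1$. By irreducibility, $r(\mathbf z+t\mathbf e)\to\infty$ as $t\to\infty$. Moreover, $r(\mathbf z^2+t\mathbf e)<r(\mathbf z+t\mathbf e)$ for all $t\ge0$. Choosing $t$ slightly above the root of $r(\mathbf z+t\mathbf e)=1$ gives

$$r(\mathbf z^2+t\mathbf e)<1<r(\mathbf z+t\mathbf e).$$

Put $\ell_L=(tL)^{-1/L}\max_id_i$. Then $G_{\psi_L}(\mathbf d/\ell_L)\to\mathbf z+t\mathbf e$ and $G_{\varphi_L}(\mathbf d/\ell_L)\to\mathbf z^2+t\mathbf e$. By Lemma 1, $\lambda(\varphi_L)<\ell_L<\lambda(\psi_L)$ for large $L$. ∎

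### Extension Scenario: Delayed Channel State Information

**Assumption 2.** The gateway knows only the pair $(i,\delta)$ of the previous slot.

A selection vector $\mathbf v$ assigns a frequency $v_x$ to each pair $x$. For $y=(j,\delta)$, let $[\mathbf E(\mathbf v)]_{xy}=\tilde M_{xy}\,d_{j,v_x}$. By [1, Thm. 2], under Assumption 2 and for aperiodic $\tilde{\mathbf M}$, the system is stabilizable if and only if $\rho_{\max}^2\hat\lambda(\psi)<1$, where

$$\hat\lambda(\psi)=\inf_L\min_{\mathbf v_1,\dots,\mathbf v_L}\rho\big(\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\big)^{1/L}.$$

A frequency now has one cost if the period continues and another if it ends. Accordingly, call a finite nonempty set $\mathcal A\subset[0,\infty)^2$ a *menu*, and define

$$F_\psi(\mathcal A)=\min_{(\alpha_\delta,\beta_\delta)\in\mathcal A}\ \sum_{\delta=1}^{b_\psi}\psi(\delta)\,\alpha_1\cdots\alpha_{\delta-1}\beta_\delta,$$

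where one pair is chosen for each age $\delta$.

**Theorem 3.** We have $\hat\lambda(\psi)\le\hat\lambda(\varphi)$ on all channels if and only if

$$F_\psi(\mathcal A)\le F_\varphi(\mathcal A)\quad\text{for all menus }\mathcal A\subset(0,\infty)^2\text{ with at most }b_\varphi\text{ pairs}. \tag{11}$$

Condition (11) forces $G_\psi\le G_\varphi$ on $(0,\infty)$ and $\mu_\psi=\mu_\varphi$. In particular, if two laws have different means, each is strictly better than the other on some channel.

We first need a substitute for Lemma 1. For $\mathbf w\ge0$ and $\ell>0$, define

$$\mathcal A_i(\mathbf w,\ell)=\Big\{\tfrac1\ell\Big(d_{i,m},\ \sum_jM_{ij}d_{j,m}w_j\Big):m\text{ a frequency}\Big\},\qquad[T_{\psi,\ell}\mathbf w]_i=F_\psi(\mathcal A_i(\mathbf w,\ell)).$$

**Lemma 3.**

(a) For $\ell=\hat\lambda(\psi)$, there is $\mathbf w^*>0$ with $T_{\psi,\ell}\mathbf w^*=\mathbf w^*$.

(b) If $\mathbf w>0$ and $T_{\psi,\ell}\mathbf w\le\mathbf w$, then $\hat\lambda(\psi)\le\ell$.

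(c) If $\mathbf w\ge0$ is nonzero and $[T_{\psi,\ell}\mathbf w]_i>w_i$ whenever $w_i>0$, then $\hat\lambda(\psi)>\ell$.

*Proof.* We begin with the standard policy improvement argument [11], [12]. All matrices $\mathbf E(\mathbf v)$ are irreducible. Choose $\mathbf v$ with the smallest spectral radius $\ell^*$, and let $W>0$ be the right Perron vector of $\mathbf E(\mathbf v)$.

Suppose that changing one $v_x$ lowered $[\mathbf E(\mathbf v)W]_x$. The new matrix $\mathbf E'$ would satisfy $\mathbf E'W\le\ell^*W$ with one strict inequality, so $\rho(\mathbf E')<\ell^*$, a contradiction. Therefore $\mathbf E(\mathbf v')W\ge\ell^*W$ for all $\mathbf v'$. Every product of $L$ such matrices then has spectral radius at least $(\ell^*)^L$, and so $\hat\lambda(\psi)=\ell^*$.

Put $w_i^*=W(i,1)$ and $U_i(\delta)=\bar\psi(\delta)W(i,\delta)$, with $U_i(b_\psi+1)=0$. We have shown that

$$U_i(\delta)=\min_{(\alpha,\beta)\in\mathcal A_i(\mathbf w^*,\ell^*)}\big(\alpha U_i(\delta+1)+\beta\psi(\delta)\big).$$

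Backward induction on $\delta$ gives (a).

The map $T_{\psi,\ell}$ is monotone and positively homogeneous. Each entry of $T_{\psi,\ell}\mathbf w^*$ is strictly decreasing in $\ell$. For (b), scale $\mathbf w^*$ so that $\mathbf w^*\le\mathbf w$ with equality at some $i$. Then $[T_{\psi,\ell}\mathbf w^*]_i\le w_i^*$, so $\ell\ge\ell^*$. For (c), scale it so that $\mathbf w^*\ge\mathbf w$ with equality at some $i$. Then $w_i>0$ and $[T_{\psi,\ell}\mathbf w^*]_i>w_i^*$, so $\ell<\ell^*$. ∎

*Proof of Necessity in Theorem 3.* Suppose that $\mathcal A=\{(\alpha^{(m)},\beta^{(m)})\}_{m=1}^n$ violates (11). Scaling all second coordinates scales $F_\psi$ and $F_\varphi$ by the same factor. We may therefore assume

$$F_\varphi(\mathcal A)<1<F_\psi(\mathcal A).$$

Let $\alpha^+$ and $\beta^+$ be the largest first and second coordinates. Choose $\kappa>1$ with $\kappa\beta^{(m)}\ge\alpha^+$ for all $m$, and set $\ell=1/(2\kappa\beta^+)$.

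*1) Channel construction.* Take three bands of $n$ frequencies each. The states are the six ordered pairs $(s,s')$ of distinct bands, together with a state $\star$. From $(s,s')$, the channel moves to each of the two pairs $(s',s'')$ with probability $1/(2\kappa)$, and to $\star$ otherwise. From $\star$, it moves to a uniformly chosen pair. This chain is irreducible.

In state $(s,s')$, frequency $m$ has drop probability

- $\ell\alpha^{(m)}$ in band $s'$,
- $\ell\kappa\beta^{(m)}$ in band $s$,
- $1$ in the third band.

These numbers lie in $(0,1]$. In state $\star$, every drop probability is $\epsilon\le\min(1,\ell)$.

*2) Lower bound for $\psi$.* Let $\mathbf w$ equal $1$ on the six pairs and $0$ at $\star$, and consider the menu at $(s,s')$. Band $s'$ contributes exactly $\mathcal A$.

A frequency in any other band has first coordinate at least $\alpha^+$. It also has drop probability $1$ in one of the two successor pairs, so its second coordinate is at least $1/(2\kappa\ell)=\beta^+$. Such frequencies do not change the minimum that defines $F_\psi$ or $F_\varphi$.

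Thus $T_{\psi,\ell}\mathbf w$ equals $F_\psi(\mathcal A)>1$ on the six pairs. Lemma 3(c) gives $\hat\lambda(\psi)>\ell$.

*3) Upper bound for $\varphi$.* Now change $w_\star$ to $1/\ell$. At the six pairs, second coordinates increase by at most $\epsilon/\ell^2$. Since $F_\varphi(\mathcal A)<1$, the corresponding entries of $T_{\varphi,\ell}\mathbf w$ are below $1$ for small $\epsilon$.

At $\star$, first coordinates are at most $1$ and second coordinates are at most $1/\ell$. Hence $[T_{\varphi,\ell}\mathbf w]_\star\le w_\star$. Lemma 3(b) gives $\hat\lambda(\varphi)\le\ell<\hat\lambda(\psi)$. This proves that (11) is necessary.

Finally, the menu $\{(z,z)\}$ turns (11) into $G_\psi(z)\le G_\varphi(z)$. Both sides equal $1$ at $z=1$, so their derivatives $\mu_\psi$ and $\mu_\varphi$ agree there. ∎

*Proof of Sufficiency in Theorem 3.* Let $\ell=\hat\lambda(\varphi)$, and take $\mathbf w^*$ from Lemma 3(a) for $\varphi$. Write $\mathcal A_i=\mathcal A_i(\mathbf w^*,\ell)$. A minimizing sequence for $F_\varphi(\mathcal A_i)$ uses a submenu $\mathcal A_i'$ with at most $b_\varphi$ pairs, all positive. By (11),

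$$F_\psi(\mathcal A_i)\le F_\psi(\mathcal A_i')\le F_\varphi(\mathcal A_i')=F_\varphi(\mathcal A_i)=w_i^*.$$

Lemma 3(b) gives $\hat\lambda(\psi)\le\ell$. ∎

**Remark 5.** Some distinct laws do satisfy (11). If $\alpha^-$ and $\beta^-$ are the smallest coordinates in a menu, then $F_{\chi_L}=(\alpha^-)^{L-1}\beta^-$. By Jensen's inequality, this is at most $F_\varphi$ for every $\varphi$ with mean $L$. Removing all randomness from the period, at the same mean, is therefore always safe.

Removing only part of it need not be. On $\{1,2,3\}$, take $\psi=(\frac14,\frac12,\frac14)$ and $\varphi=(\frac12,0,\frac12)$. The means agree and $G_\varphi(z)-G_\psi(z)=z(z-1)^2/4$, so $\psi$ is at least as good under Assumption 1. Yet the menu $\{(1,9),(2,1)\}$ has $F_\psi=9/4$ and $F_\varphi\le3/2$, so $\psi$ can be strictly worse under Assumption 2.

## IV. Numerical Examples

We use the family $\psi_p=(1-p)\chi_1+p\chi_2$ of [1]. By Corollary 1 and Theorem 3, $\psi_p$ is at least as good as $\psi_{p'}$

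- on all PSD channels under Assumption 1 if and only if $p\le p'$;
- on all channels under Assumption 1 if and only if $p=0$ or $p=p'$;
- on all channels under Assumption 2 if and only if $p=p'$.

For the second item, (5) holds at $p=0$ by Jensen's inequality. For $0<p<p'$, it fails as $z\to\infty$.

Two-state channels already show three different behaviors. As in [1], we take $\rho_{\max}=1.5$ and $p\in\{0.01,0.5,0.9\}$. Let $\ell=\rho_{\max}^{-2}=4/9$. In each case below, the system is stabilizable if and only if the test value is below $1$.

*Channel A (block fading, current information).* All $M_{ij}=1/2$, and $\mathbf d=(0.7,0.1)$. The test value is $r(G_{\psi_p}(\mathbf d/\ell))=0.9+0.365625p$.

*Channel B (alternating states, current information).* Here $M_{12}=M_{21}=1$ and $\mathbf d=(1,0.19)$. The test value is $r(G_{\psi_p}(\mathbf d/\ell))^2=0.961875(1+1.25p)(1-0.5725p)$.

*Channel C (block fading, delayed information).* All $M_{ij}=1/2$, with $d_{1,1}=d_{2,2}=0.2$ and $d_{1,2}=d_{2,1}=0.9$. Lemma 3 with $\mathbf w=\mathbf 1$ gives the test value $2.75\,G_{\psi_p}(0.2/\ell)=1.2375(1-0.55p)$.

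**Table I.** Test values. Bold entries are stabilizable.

| Channel | $p=0.01$ (fastest) | $p=0.5$ | $p=0.9$ (slowest) |
|---|---|---|---|
| A | **0.904** | 1.083 | 1.229 |
| B | **0.968** | 1.116 | **0.991** |
| C | 1.231 | **0.897** | **0.625** |

Channel A behaves like the example of [1], as Theorem 2 guarantees. On channel B, speeding up from $p=0.9$ to $p=0.5$ destroys stabilizability. On channel C, only the fastest law fails, because each new period costs the gateway one uninformed choice of frequency.

## V. Conclusions

For bounded, state-independent holding laws and positive drop probabilities, we have determined when one law is at least as good as another on all channels, with current or one-slot-delayed information. With current information and a reversible transition matrix, the preference for fast fading observed in [1] is a general rule exactly when the matrix is PSD. Three problems remain open: the exact order over all reversible channels, a simpler form of Theorem 2(ii) for nonreversible matrices, and a closed form for (11).

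## References

[1] W. Liu, D. E. Quevedo, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over semi-Markov fading channels," arXiv:2203.16826, 2022.

[2] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181, 2021.

[3] D. E. Quevedo, A. Ahlén, and K. H. Johansson, "State estimation over sensor networks with correlated wireless fading channels," arXiv:1308.1725, 2013.

[4] S. Karlin, "Classifications of selection-migration structures and conditions for a protected polymorphism," *Evolutionary Biology*, vol. 14, 1982.

[5] L. Altenberg, "On the ordering of spectral radius product $r(A)r(AD)$ versus $r(A^2D)$ and related applications," arXiv:1301.4969, 2013.

[6] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

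[7] J.-F. Delmas, D. Dronnier, and P.-A. Zitt, "Effective reproduction number: Convexity, invariance and cordons sanitaires," arXiv:2110.12693, 2021.

[8] K. Kontovasilis and N. Mitrou, "Effective bandwidths for a class of non Markovian fluid sources," in *Proc. ACM SIGCOMM*, 1997.

[9] A. M. Makowski, "Variability ordering for the backlog in buffer models fed by on-off fluid sources," Univ. of Maryland, ISR Tech. Rep. 2003-23, 2003.

[10] R. Zheng, Z. Xu, P. Hofmann, and F. H. P. Fitzek, "Survival-time risk beyond low-order channel models: Identifiability and scheduling," arXiv:2611.03871, 2026.

[11] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[12] Yu. Nesterov and V. Yu. Protasov, "Optimizing the spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.
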